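# How Much Can General Value Discrepancies Miss? A Sharp log log T Law for Geometric Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

General value discrepancies (GVDs) compare temporal-difference and Monte Carlo predictions of observable features. When episode lengths are bounded, they detect every violation of the Markov property. We determine how much they can miss when episode lengths are geometric with mean $T$. Suppose that the one-step statistics are those of a fair $m$-sided die, so that predicting from the current observation fails about $(1-1/m)T$ times per episode. Suppose also that the GVD is exactly zero for every feature and every observation-dependent discount. For fixed $m$ and $T\to\infty$, we prove that the least possible expected number of mistakes of a predictor with memory is
$$(1+o(1))\,\frac{\ln\ln T}{\ln\frac{m+1}{m-1}}.$$
POMDPs with polynomially many states attain this value. A related construction defeats matrix-valued discounts and stochastic memories of any prescribed size: all such agents have zero discrepancy and lose $T/2$ rounds on average, while a larger memory loses $O(\log\log T)$.

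## 1 Introduction

An agent that learns a memory needs to know when it remembers enough. One approach is to estimate the same value function by temporal-difference (TD) learning and by Monte Carlo (MC) regression, and to treat disagreement as evidence of hidden state (Allen et al., 2024). Koepernik et al. (2025) extend this test to arbitrary observable features and observation-dependent discounts. Their main result (their Theorem 6) says that the resulting *general value discrepancies* all vanish only if the observations are Markov.

That theorem assumes a deterministic bound on the episode length. The assumption is strong: a time-homogeneous Markov chain with bounded lifetime can never repeat an observation. We ask what a zero discrepancy certifies when episodes instead end with probability $1/T$ at each step.

It certifies very little, and we find the exact amount. Our measure is the number of mistakes made in predicting the next observation from the whole history. In a Markov process, history would not help at all.

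We prove three results.

1. **A sharp law.** Consider POMDPs with zero GVD and the one-step statistics of a fair $m$-sided die, for fixed $m$. The least possible number of mistakes is asymptotic to $\log_\theta\ln T$, where $\theta=(m+1)/(m-1)$ (Theorems 1 and 2). For a coin, this is $\log_3\ln T$.
2. **Fixed-size extensions also fail.** For every $k$ and $d$, there is a two-action POMDP in which no agent with $k$ memory states has any discrepancy, even with $d\times d$ matrix discounts and any pair of TD($\lambda$) estimators. These agents lose $T/2$ rounds, while the optimal agent loses $O(\log\log T)$ (Theorem 3).
3. **The bounded-horizon guarantee has no polynomial margin.** With episodes of length at most $T^2$, the same prediction gap is compatible with all GVDs of bounded features being $O(T^5e^{-T})$ (Corollary 1).

## 2 Background

Fix a finite POMDP and a policy that depends on the current observation. The observation space is $\Omega=\Sigma\cup\{\bot\}$, where $\Sigma=\mathbb Z_m$, $m\ge2$, and $\bot$ marks termination. An episode is a word $x_1\cdots x_H\bot$ with $H\ge1$ and $\mathbb EH<\infty$. Let $p(w)$ be the probability that the episode starts with the word $w$. Let $n(w)$ be the expected number of occurrences of $w$ as consecutive observations.

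**Value estimators.** As in Koepernik et al. (2025, Appendix A.1), MC regression averages over all visits to an observation. Thus, under $P_{\rm MC}(\cdot\mid x)$, the trajectory starts with $xw$ with probability $n(xw)/n(x)$. TD learning evaluates the *effective chain*
$$P(x,y)=n(xy)/n(x),$$
whose trajectory law is $P_{\rm TD}$. We write $P(w)=\prod_iP(w_i,w_{i+1})$.

**Discrepancies.** For $f\colon\Omega\to\mathbb R$ and $\gamma\colon\Omega\to(0,1)$, put
$$F_{f,\gamma}=\sum_{t\ge0}\gamma(\omega^{(0)})\cdots\gamma(\omega^{(t-1)})f(\omega^{(t)}),\qquad \Lambda_{f,\gamma}=\big\|\mathbb E_{\rm MC}[F_{f,\gamma}\mid\cdot]-\mathbb E_{\rm TD}[F_{f,\gamma}\mid\cdot]\big\|_2 ,$$
where the sum stops at $\bot$. We call the process *silent* if $\Lambda_{f,\gamma}=0$ for all $f$ and $\gamma$.

**Predictors.** A predictor maps each history $x_{1:t-1}$ to a guess in $\Sigma$. A *mistake* is a time $t\le H$ at which the guess differs from $x_t$.

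Throughout, $T$ is a large integer and
$$\beta=1-\frac1T,\qquad \alpha=\frac{m-1}2,\qquad \theta=1+\frac1\alpha=\frac{m+1}{m-1}.$$

> **Definition 1.** An *$(m,T)$-impostor* is a POMDP and policy whose observation process is silent and has effective chain $P(x,y)=\beta/m$, $P(x,\bot)=1/T$ for all $x,y\in\Sigma$.

In an impostor, a predictor that uses only the current observation makes $(1-1/m)(T-1)$ expected mistakes after the first symbol.

## 3 What a Zero Discrepancy Certifies

**The statistics that GVD sees.** The *bag* $[u]$ of a word $u$ is the multiset of its letters. Let $U$ denote the uniform law on words, and let $U(b)$ be the probability that $|b|$ uniform symbols have bag $b$. The next lemma is a finite-alphabet form of Lemma 10 of Koepernik et al. (2025).

**Lemma 1.** *A process is silent if and only if, for all $x\in\Sigma$, $y\in\Omega$ and bags $b$,*
$$\sum_{[u]=b}n(xuy)=n(x)\sum_{[u]=b}P(xuy).\tag{1}$$

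*Proof.* By linearity, take $f=\mathbf 1_{\{y\}}$. Both values at $x$ are convergent power series in the numbers $\gamma(x')$, $x'\in\Sigma$. Equating their coefficients gives (1). □

> **Example 1.** Let $m=2$ and $\varepsilon_i=(-1)^{x_i}$. Give the first four symbols density $1+\frac12\varepsilon_1(\varepsilon_2-\varepsilon_3)\varepsilon_4$ with respect to $U$, continue with fair coins, and terminate independently with probability $1/T$ per step. A window that omits position 1 or position 4 is uniform. In a window that contains both, (1) sees $x_2$ and $x_3$ only through a bag, so the perturbation cancels. This process is an impostor, although the past determines $x_4$ whenever $x_2\ne x_3$.

The example saves a quarter of a mistake per episode. To see how many can be saved, we first extract a constraint on the start of an episode from the time averages in (1).

**Lemma 2.** *In an $(m,T)$-impostor, $\Pr(H\ge t)=\beta^{t-1}$. Every $w\in\Sigma^t$ satisfies $p(w)\le Kt^{-\alpha}$, where $K$ depends only on $m$.*

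*Proof.* An occurrence either starts the episode or follows a symbol, so $p(w)=n(w)-\sum_xn(xw)$. Fix $y\in\Sigma$ and a bag $b$ of size $t-1$, and sum over the words $w=uy$ with $[u]=b$. Apply (1) to both terms, grouping the first by the initial letter $w_1$. This gives
$$\sum_wp(w)=\sum_w\Big(n(w_1)-\sum_xn(xw_1)\Big)P(w)=(\beta/m)^{t-1}\sum_wp(w_1).$$
Summing over $b$ and $y$ proves the first claim. The right side is at most $U(b)$, which is $O(t^{-\alpha})$ by Stirling's formula. □

**The sharp law.** Consider a history whose probability is about $t^{-\alpha}$ at time $t$. One mistake, spread over about $t$ possible times, divides this probability by about $t$. Lemma 2 then requires no further mistake until time $t^{1+1/\alpha}=t^\theta$. This suggests $\log_\theta\ln T$ mistakes in total. Our main results confirm that count.

**Theorem 1 (Lower bound).** *Fix $m\ge2$. In every $(m,T)$-impostor, every predictor makes at least $\log_\theta\ln T-O(1)$ mistakes in expectation.*

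**Theorem 2 (Construction).** *Fix $m\ge2$. As $T\to\infty$, there are single-action $(m,T)$-impostors with $O(T^{2m+4})$ hidden states in which some predictor makes $(1+o(1))\log_\theta\ln T$ mistakes in expectation.*

To first order, then, the entire family of GVDs forces no more mistakes than Lemma 2 alone. The order of the upper bound does not depend on the symmetry of the die.

**Proposition 1.** *Fix a stochastic matrix $P_0$ on $\Sigma$ with all entries less than $1$. There is a silent finite POMDP, with effective chain $\beta P_0$ on $\Sigma$, in which some predictor makes at most $(5m+3)\ln\ln T+O(1)$ mistakes in expectation.*

These results and those of the next two sections are proved in Appendix A.

## 4 Memory Learning with Stronger Discrepancies

There are several natural ways to strengthen the test. One can vary the policy or the parameters $\lambda$. One can add a random memory to break symmetries, as Allen et al. (2024) propose. One can also couple $d$ value functions, in the spirit of TD networks (Sutton & Tanner, 2004), by taking $f(\omega)\in\mathbb R^d$ and replacing $\gamma(\omega)$ with a $d\times d$ matrix $\Gamma(\omega)$ of operator norm at most $1$. Matrix products are sensitive to order, so they see more than bags. We show that these changes, at any fixed size, still miss a gap of the same order.

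A *guessing game* has a hidden sequence of bits that is independent of the agent's actions. In each round the agent guesses the next bit and observes only whether it won. This observation is also its reward. The first guess is fixed to be $0$, and the game ends independently with probability $1/T$ after each round. A *$k$-state agent* has $k$ memory states and arbitrary stochastic policy and memory updates. Its features and discounts may depend on both memory and observation.

**Theorem 3.** *Fix $k,d\ge1$. For all large $T$ there is a guessing game with $T^{O(k^2d^2)}$ hidden states and the following properties.*

*(i) For every $k$-state agent, the expected visit counts, the effective chain and all $d$-dimensional TD($\lambda$) value functions, $\lambda\in[0,1]$, are the same as if the bits were fair coins. In particular, all discrepancies vanish and the agent loses $T/2$ rounds in expectation.*

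*(ii) Some agent with $O(\log T)$ bits of memory loses at most $26k^2d^2\ln\ln T+O(1)$ rounds in expectation.*

*Conversely, in any guessing game satisfying (i), every agent loses at least $\log_3\ln T-O(1)$ rounds in expectation.*

In this game, the exact discrepancy is identically zero on the whole parameter space of $k$-state agents. It gives no sign that a larger memory would almost double the expected total reward.

## 5 Bounded Horizons

If we cut off an impostor's episodes at a fixed length, the theorem of Koepernik et al. (2025) applies and some discrepancy becomes positive. It can remain extremely small.

**Corollary 1.** *Fix $m\ge2$. There are single-action POMDPs with $H\le T^2$ and $O(T^{2m+4})$ states such that $\Lambda_{f,\gamma}=O(T^5e^{-T})$, uniformly over $|f|\le1$ and $\gamma\colon\Omega\to(0,1)$. Predictors that use only the current observation make $(1-1/m)T-O(1)$ expected mistakes. Some predictor with memory makes at most $(1+o(1))\log_\theta\ln T$.*

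## 6 Related Work

**Value discrepancies.** Allen et al. (2024) introduced the $\lambda$-discrepancy and a parity environment on which it vanishes. Koepernik et al. (2025) detect that environment with observation-dependent discounts. They also identify bags as the information those discounts reveal, which is our starting point. Their proof then uses bounded episodes to exclude cycles in the effective chain. Our results concern what happens when cycles are present.

**Processes that imitate independence.** Feller (1959) gave non-Markov processes satisfying the Chapman–Kolmogorov equations. Flaminio (1993) constructed $k$-wise independent processes of zero entropy. Kosloff and Volný (2019) obtain a local limit theorem in every aperiodic ergodic system. Riechers and Crutchfield (2019) show that flat power spectra can conceal complex structure. These works match marginals of bounded order, or match laws asymptotically. Condition (1) requires exact agreement on statistics of arbitrarily long windows.

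**Small sample spaces.** Using basic feasible solutions to preserve linear constraints is classical. See the Shapley–Folkman lemma (Starr, 1969) and Koller and Megiddo (1994); our Lemma 4 is this argument. Applied directly, it gives a source of polynomial support, and hence $O(\log T)$ mistakes by majority vote. Reducing the support cannot improve that order, since Lemma 2 forces polynomially many trajectories. We instead control when the trajectories branch. The dimension count behind Theorem 3 is the standard argument that algebras of generic matrices have polynomial growth.

## 7 Conclusion

With geometric episode lengths, a process can pass every GVD test as a fair die while surprising a predictor only about $\log_\theta\ln T$ times, and this is optimal. The examples are worst-case and asymptotic, and they do not dispute the usefulness of GVD as a training signal. They show that using it as a certificate requires further assumptions on the environment.

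## References

C. Allen, A. Kirtland, R. Y. Tao, S. Lobel, D. Scott, N. Petrocelli, O. Gottesman, R. Parr, M. Littman, and G. Konidaris. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024.

W. Feller. Non-Markovian processes with the semigroup property. *Annals of Mathematical Statistics*, 30, 1959.

L. Flaminio. Mixing $k$-fold independent processes of zero entropy. *Proceedings of the AMS*, 118:1263–1269, 1993.

P. Koepernik, R. Y. Tao, R. Parr, G. Konidaris, and C. Allen. General value discrepancies mitigate partial observability in reinforcement learning. 2025.

D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7, 1994.

Z. Kosloff and D. Volný. Local limit theorem in deterministic systems. arXiv:1905.05164, 2019.

P. M. Riechers and J. P. Crutchfield. Fraudulent white noise: Flat power spectra belie arbitrarily complex processes. arXiv:1908.11405, 2019.

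R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

R. S. Sutton and B. Tanner. Temporal-difference networks. *NeurIPS*, 2004.

## Appendix A. Proof Details

### A.1 Setup

For a law $\mu$ on $\Sigma^N$, write $\mu(h)$ for the probability of the prefix $h$. Let $\mathcal P(\mu)$ be the single-action POMDP that displays a word drawn from $\mu$, followed by independent uniform symbols. It stops independently with probability $1/T$ after each symbol. Its hidden states are the prefixes of positive probability, $m$ states for the tail, and a terminal state. The expected length of the tail is $T\beta^N$, which is $o(1)$ for $N=T^2$.

The *pattern* of a word on a window $s<t$ is $(x_s,[x_{s+1:t-1}],x_t)$. For $s=t$ it is $x_s$. Words of length $N$ have at most
$$D(N)=m^2N^{m+1}$$
pairs of a window and a possible pattern. Write $\mu\sim\mu'$ if the pattern on each window has the same law under both. If $z$ and $z'$ have equivalent laws, then so do $hzv$ and $hz'v$ for fixed words $h,v$. This is because each pattern of $hzv$ is a function of one pattern of $z$.

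For $s<t$, define the *bias*
$$B_\mu(s,t;x,b,y)=\mathbb E_\mu\Big[\mathbf 1\{x_s=x,\ [x_{s+1:t-1}]=b\}\big(\mathbf 1\{x_t=y\}-\tfrac1m\big)\Big].$$
It is linear in $\mu$, invariant under $\sim$, and zero for $U$.

**Lemma 3.** *If $\sum_{s=1}^{N-\ell}\beta^sB_\mu(s,s+\ell;x,b,y)=0$ for all $\ell\ge1$ and all $x,b,y$, then $\mathcal P(\mu)$ is an impostor.*

*Proof.* Put $g(x,b)=\sum_{[u]=b}n(xu)$ and $g(x,b,y)=\sum_{[u]=b}n(xuy)$. Position $t$ is displayed with probability $\beta^{t-1}$, and windows ending after $N$ have no bias. The hypothesis therefore gives $g(x,b,y)=\frac\beta mg(x,b)$ for $y\in\Sigma$. Independent stopping gives $g(x,b,\bot)=g(x,b)/T$.

Also $g(x,\emptyset)=n(x)$, and for nonempty $b$ we have $g(x,b)=\sum_yg(x,b-y,y)$, summed over the distinct letters of $b$. Induction on $|b|$ yields (1) with the chain of Definition 1. □

We use Carathéodory's theorem in the following form: the mean of a finitely supported random vector in $\mathbb R^D$ is a convex combination of at most $D+1$ of its values. We also need two elementary facts.

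**Lemma 4.** *Consider finitely many variables in $[0,a]$, where $a\le\infty$, divided into groups with prescribed sums and subject to $D$ further linear equations. If a solution exists, then there is one in which at most $D$ groups contain two or more variables strictly between $0$ and $a$.*

*Proof.* Take a vertex of the feasible polytope. If $D+1$ groups contained such a pair, some nonzero combination of transfers within the pairs would preserve all $D$ equations. Small multiples of it of either sign would be feasible, which is impossible at a vertex. □

**Lemma 5.** *Fix $\sigma>0$ and $K\ge1$, and let $N\ge3$. If positive integers $u_1<\dots<u_r\le N$ satisfy $u_{i+1}\ge u_i^{1+1/\sigma}/K$, then $r\le\ln\ln N/\ln(1+1/\sigma)+O(1)$.*

*Proof.* The numbers $z_i=\ln u_i-\sigma\ln K$ satisfy $z_{i+1}\ge(1+1/\sigma)z_i$ and $z_i\le\ln N$. At most $eK^\sigma$ of them are less than $1$. □

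### A.2 Proof of Theorem 1

Let $\tau_j$ be the time of the $j$th mistake, or $\infty$ if there is none. Fix an integer $r$ with $\theta^r\ge\ln(4m)$, and set $t_j=\lceil\exp(\theta^{r+j})/(4m)\rceil$. Then $mt_j\le\frac12\exp(\theta^{r+j})$. Consider the event
$$E_j=\{H\ge t_j,\ \ \tau_i\le t_i\text{ for all }i<j,\ \ \tau_j>t_j\}.$$
On $E_j$, the word $x_{1:t_j}$ is determined by the times and symbols of its $j-1$ mistakes. There are at most $\prod_{i<j}mt_i$ such words. Since $\sum_{1\le i<j}\theta^{r+i}=\alpha(\theta^{r+j}-\theta^{r+1})$, Lemma 2 gives
$$\Pr(E_j)\le Kt_j^{-\alpha}\prod_{i<j}mt_i\le K(4m)^\alpha\,2^{1-j}\exp(-\alpha\theta^{r+1}).$$

Let $J=\lfloor\log_\theta(\frac12\ln T)\rfloor$ and suppose $r<J$. Then $t_{J-r}\le\sqrt T$, so $\Pr(H<t_{J-r})\le T^{-1/2}$. If $H\ge t_{J-r}$ and none of $E_1,\dots,E_{J-r}$ occurs, there are at least $J-r$ mistakes. Hence
$$\Pr(\text{fewer than }J-r\text{ mistakes})\le2K(4m)^\alpha\exp(-\alpha\theta^{r+1})+T^{-1/2}.$$
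Sum over $0\le r<J$, bounding the probability by $1$ for the $O(1)$ values of $r$ with $\theta^r<\ln(4m)$. The expected shortfall from $J$ mistakes is $O(1)$. □

### A.3 Rounding with Few Mistakes

The next lemma makes a process predictable while preserving a family of expectations exactly. The idea is to impose a slowly decreasing cap on the probability of each history, and to let almost all histories branch only when they meet the cap.

Let $Q$ be the law on $\Sigma^N$, $N\ge3$, generated by a next-symbol rule $q(y\mid h)$. For a linear space $\mathcal V$ of functions on $\Sigma^N$, let $\mathcal V_t$ be the space of functions $h\mapsto\mathbb E_Q[F\mid h]$ on $\Sigma^t$, with $F\in\mathcal V$. Conditional expectations are defined at every $h$ through $q$.

**Lemma 6.** *Let $A\ge2$ and $0<c<1$. Suppose that all $q(y\mid h)\le1-c$ and that $\dim\mathcal V_t\le(t+1)^{A-2}$ for $1\le t\le N$. Then there is a law $\mu$ on $\Sigma^N$ such that, with $K$ depending only on $A$ and $c$:*

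*(a) $\mathbb E_\mu F=\mathbb E_QF$ for all $F\in\mathcal V$;*

*(b) every word of length $N$ has probability at most $KN^{-A}$;*

*(c) some predictor makes at most $(A+1)\ln\ln N+K$ expected mistakes.*

*Proof.* Let $t_0=\lceil A/c\rceil$ and $a_t=(t_0/(t_0+t))^A$. Then $a_0=1$ and
$$1-a_{t+1}/a_t\le A/(t_0+t)\le c.$$

Suppose $\mu$ is defined on $\Sigma^t$ with all masses at most $a_t$. We seek masses $\mu(hy)\in[0,a_{t+1}]$ with $\sum_y\mu(hy)=\mu(h)$ and
$$\sum_{h,y}\mu(hy)v(hy)=\sum_{h,y}\mu(h)q(y\mid h)v(hy)\qquad\text{for all }v\in\mathcal V_{t+1}.$$
The choice $\mu(h)q(y\mid h)$ is feasible. By Lemma 4, we can choose a solution in which at most $(t+2)^{A-2}$ histories have two children of mass strictly between $0$ and $a_{t+1}$. Call these histories *exceptional*. The equations keep $\sum_{|h|=t}\mu(h)\mathbb E_Q[F\mid h]$ constant in $t$, which proves (a). The cap proves (b).

For (c), predict a heaviest child. Exceptional histories contribute at most $\sum_t(t+2)^{A-2}a_t=O(1)$ expected mistakes.

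Suppose a mistake occurs at a non-exceptional history $h$ of length $t$. Two children have positive mass, so the predicted child has mass exactly $a_{t+1}$. Thus $\mu(h)>a_{t+1}$, and the child actually entered has mass at most $a_t-a_{t+1}\le Aa_t/(t_0+t)$. If the next such mistake occurs at length $t'$, then
$$a_{t'+1}<Aa_t/(t_0+t).$$
This implies $t_0+t'\ge(t_0+t)^{1+1/A}/4$. Apply Lemma 5 and $\ln(1+1/A)\ge1/(A+1)$. □

**Application to patterns.** Let $\mathcal V$ be spanned by the pattern indicators, so that (a) says $\mu\sim Q$. Suppose $q(\cdot\mid h)$ depends only on the bag and last letter of $h$. The conditional expectation of a pattern indicator is then a function of that bag, that letter, and one pattern of $h$. Therefore
$$\dim\mathcal V_t\le m(t+1)^{m-1}D(t)\le(t+1)^{5m},\tag{2}$$
and any $A\ge5m+2$ is allowed.

*Proof of Proposition 1.* Apply Lemma 6, with $N=T^2$ and $A=5m+2$, to the chain $P_0$ with a uniform first symbol. Continue after time $N$ according to $P_0$, and stop independently with probability $1/T$ per step.

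Every pattern has the same law as in the Markov chain. For windows ending after $N$, this holds because their conditional law given $x_{1:N}$ depends on one pattern ending at $N$. So the effective chain is $\beta P_0$ and (1) holds. The tail adds $o(1)$ mistakes. □

### A.4 Proof of Theorem 2

Lemma 6 gives the right order but not the right constant. To improve it, we build an opening block that respects only the constraint behind Lemma 2. Its other biases will be cancelled by later blocks, because (1) averages over time.

Call a law $\mu$ on $\Sigma^L$ *balanced* if
$$\mu([x_{1:t}]=b,\ x_{t+1}=y)=U(b)/m\qquad\text{for all }0\le t<L,\ |b|=t,\ y\in\Sigma.$$
Mixtures of balanced laws are balanced. In the next lemma, most of the probability follows a slowly branching tree, and a small remainder restores exact balance.

**Lemma 7.** *Fix $0<\eta<1$, $0<\rho<1/4$ and $A>0$, and let $\sigma=\alpha+4\eta$. For all large $L$ there is a random pair $(\mu,\tau)$, taking finitely many values, where $\mu$ is a balanced law on $\Sigma^L$ and $\tau\le L$ is a stopping time for the symbols, such that:*

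*(a) $\mathbb E\mu=U$;*

*(b) $\mathbb E\,\mu(\tau<L)\le5\rho$;*

*(c) after time $\tau$, symbols follow a rule that depends only on the current bag and has all probabilities at least $\rho/m$;*

*(d) each word with $\tau=L$ has probability at most $L^{-A}$;*

*(e) some predictor makes at most $\ln\ln L/\ln(1+1/\sigma)+O(1)$ mistakes on $x_{1:\tau}$, $\mu$-almost surely.*

*Proof.* We take a large constant $t_0$, and then take $L$ large. For $t_0\le t\le L$, put
$$a_t=t^{-\sigma}L^{-At/L}.$$
We may assume that $m^{-t_0}\le a_{t_0}$ and
$$1-a_{t+1}/a_t\le\sigma/t+A\ln L/L\le\tfrac12.\tag{3}$$
Call a bag $b$ of size $t$ *typical* if $U(b)\ge t^{-\alpha-\eta}$.

**The tree.** Draw independent uniform symbols $\xi_h$ for all words with $t_0\le|h|<L$. These are the only randomness in $(\mu,\tau)$. Define weights $\nu$ as follows.

- For each bag $b$ of size $t_0$, give weight $m^{-t_0}$ to a fixed set of $\lfloor(1-2\rho)m^{t_0}U(b)\rfloor$ words with that bag. Give weight $0$ to the others.
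- If $|h|=t$ and $[h]$ is typical, give weight $\min(\nu(h),a_{t+1})$ to the child of $h$ ending in $\xi_h$. Give the rest of $\nu(h)$ to the child ending in $\xi_h+1$.
- All other children get weight $0$, including all children of words with atypical bags.

By (3), $\nu(h)\le a_{|h|}$ always. Put $\nu(b,y)=\sum_{[h]=b}\nu(hy)$. Call step $t$ *overloaded* if $\nu(b,y)>(1-\rho)U(b)/m$ for some $y$ and some $b$ of size $t$. Let $\bar\nu(b,y)=\nu(b,y)$ before the first overloaded step, and $\bar\nu(b,y)=0$ from that step on.

**The law.** Let $\tau$ be the first $t\in[t_0,L)$ such that $\nu(x_{1:t})=0$, or $[x_{1:t}]$ is atypical, or step $t$ is overloaded. Set $\tau=L$ if there is no such $t$.

Under $\mu$, the first $t_0$ symbols are uniform. At a history $h$ of length $t\ge t_0$ with bag $b$, the next symbol is $y$ with probability $\nu(hy)/\nu(h)$ if $t<\tau$. If $t\ge\tau$, it is $y$ with probability
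$$q(y\mid b)=\frac{U(b)/m-\bar\nu(b,y)}{U(b)-\sum_{y'}\bar\nu(b,y')}\ \ge\ \frac\rho m.\tag{4}$$

By construction, $\mu([x_{1:t}]=b,\ \tau>t,\ x_{t+1}=y)=\bar\nu(b,y)$. If bag $b$ has total mass $U(b)$, then its mass on $\{\tau\le t\}$ is the denominator in (4). The total mass that continues with $y$ is therefore $U(b)/m$. By induction on $t$, $\mu$ is balanced. Claim (c) is (4), and (d) follows from $a_L\le L^{-A}$.

**Proof of (a).** Fix all $\xi_h$ with $|h|<t$. They determine the law of $x_{1:t}$. Adding $1$ to every $\xi_h$ with $|h|=t$ preserves their distribution and does not change whether step $t$ is overloaded. It cyclically shifts the next-symbol law at every history of length $t$. So that law is uniform on average, and $\mathbb E\mu(hy)=\mathbb E\mu(h)/m$.

**Proof of (b).** We bound the three causes of early stopping.

First, a zero weight can cause stopping only at time $t_0$, $\mu$-almost surely. This has probability at most $2\rho+(t_0+1)^mm^{-t_0}\le3\rho$.

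Second, let $b_y$ be the multiplicity of $y$ in a bag $b$ of size $t$. Stirling's formula and the bound of relative entropy by $\chi^2$ give
$$U(b)\ge e^{-m}t^{-\alpha}\exp\Big(-\frac mt\sum_y(b_y-t/m)^2\Big).$$
Along a uniform infinite word, the exponent is $O(\ln\ln t)$ in absolute value almost surely, by the law of the iterated logarithm. So only finitely many prefixes are atypical. For large $t_0$, the $U$-probability of an atypical prefix of length at least $t_0$ is at most $\rho$. By (a), the same bound holds for its expected $\mu$-probability.

Third, we show that an overload has probability at most $\rho$. We use the Chernoff bound: a sum of independent variables in $[0,a]$ with mean at most $M$ exceeds $(1+\delta)M$ with probability at most $\exp(-\delta^2M/(3a))$, for $0<\delta\le1$.

Let $s_i=2^it_0$, $\kappa_0=1-2\rho$ and $\kappa_{i+1}=\kappa_i(1+s_i^{-\eta})$. For large $t_0$, all $\kappa_i$ lie in $[\frac12,1-\rho]$. Condition on the $\xi_h$ with $|h|<s_i$, and suppose that
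$$\sum_{[h]=b}\nu(h)\le\kappa_iU(b)\qquad\text{for all }|b|=s_i.\tag{5}$$
This holds for $i=0$.

Take a bag with $s_i\le|b|<\min(2s_i,L)$. If it is atypical, then $\nu(b,y)=0$. Otherwise, $\nu(b,y)$ is a sum of independent contributions in $[0,a_{s_i}]$, one from the subtree below each word of length $s_i$. Each child receives at most a $1/m$ fraction of its parent's weight in expectation. So (5) bounds the mean of this sum by $\kappa_iU(b)/m$, and
$$\Pr\big(\nu(b,y)>\kappa_{i+1}U(b)/m\big)\le\exp\Big(-\frac{s_i^{-2\eta}(2s_i)^{-\alpha-\eta}}{6m\,s_i^{-\sigma}}\Big)=\exp(-c's_i^{\eta}),$$
where $c'=2^{-\alpha-\eta}/(6m)$.

There are at most $m(2s_i)^m$ pairs $(b,y)$ in this range. If none exceeds its bound, then no step in the range is overloaded, and (5) holds for $i+1$ whenever $s_{i+1}\le L$. The total failure probability is at most $\sum_im(2s_i)^m\exp(-c's_i^\eta)$, which is at most $\rho$ for large $t_0$.

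**Proof of (e).** Predict $\xi_h$ at $h$, and allow $t_0$ mistakes at the start. A mistake at length $t$ requires weight greater than $a_{t+1}$ and leaves weight at most $a_t-a_{t+1}$. By (3), consecutive mistakes at lengths $t<t'$ satisfy
$$a_{t'}\le2a_{t'+1}<2a_t(\sigma/t+A\ln L/L).$$
If $t'\le\sqrt L$ and $L$ is large, this gives $(t')^\sigma\ge t^{\sigma+1}/(4\sigma+4)$, so Lemma 5 bounds the mistakes up to $\sqrt L$. If $t\ge\sqrt L$, it gives $a_{t'}\le L^{-1/3}a_t$. All caps lie in $[L^{-\sigma-A},1]$, so there are at most $3(\sigma+A)+1$ mistakes from $\sqrt L$ on. □

*Proof of Theorem 2.* Fix $\eta$ and $\rho$ as in Lemma 7. Constants may depend on them. Put
$$A=(m+3)(2m+4),\qquad L=\lfloor T^{1/(m+3)}\rfloor,\qquad N=T^2,\qquad R=2(D(L)+2).$$

**Step 1: Choose the opening block.** Apply Carathéodory's theorem to the vector consisting of the pattern probabilities of $\mu$ and the number $\mu(\tau<L)$. We obtain a mixture of at most $D(L)+2$ realizations that is equivalent to $U$ and has mean early-stopping probability at most $5\rho$.

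By Markov's inequality, realizations with $\mu(\tau<L)\le10\rho$ carry at least half of the weight. One of them, $(\mu_1,\tau)$, therefore has weight at least $1/R$. Collecting the remaining weight gives a balanced law $\mu_2$ with
$$\tfrac1R\mu_1+\big(1-\tfrac1R\big)\mu_2\sim U,\qquad\text{so that}\qquad B_{\mu_1}=-(R-1)B_{\mu_2}.\tag{6}$$

**Step 2: Cancel its biases.** For large $T$ we have $(2R+2)L=O(L^{m+2})\le T/2$. Hence $\beta^{iL}\ge\frac12$ for $i\le2R+1$, and
$$\zeta=\frac{R-1}{\sum_{i=2}^{2R+1}\beta^{iL}}\in[0,1].$$
Define $Q$ on $\Sigma^N$ by concatenating independent blocks of length $L$. Block $0$ has law $\mu_1$, block $1$ has law $U$, and blocks $2,\dots,2R+1$ have law $\zeta\mu_2+(1-\zeta)U$. All remaining symbols are independent and uniform.

Consider a window that ends in a block and starts before it. Given the earlier blocks, the indicator in its bias is either zero or specifies the bag of a prefix of this block. Since the block is balanced, the bias is zero. Windows ending after the last block also have no bias.

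For a window inside a block, sum over all blocks at the same offsets. Up to a common power of $\beta$, the result is
$$B_{\mu_1}+\zeta\sum_{i=2}^{2R+1}\beta^{iL}B_{\mu_2},$$
which is zero by (6). So $Q$, and every law equivalent to $Q$, satisfies the hypothesis of Lemma 3.

**Step 3: Round after early stopping.** Fix a prefix $h=x_{1:\tau}$ of positive probability with $\tau<L$. Its continuation up to time $2L$ has length between $L$ and $2L$ and is independent of the later blocks. Its next-symbol rule depends only on its own bag and has all probabilities at most $1-\rho/m$.

By Lemma 6 and (2), we can replace this continuation by an equivalent one whose words have probability $O(L^{-A})$, and on which a predictor makes at most $(A+1)\ln\ln(2L)+O(1)$ expected mistakes. Doing so for every such $h$ gives $Q'\sim Q$.

Define the *stem* of a word to be its prefix of length $L$ if $\tau=L$, and its prefix of length $2L$ otherwise. Every stem has $Q'$-probability $O(L^{-A})$. Since $\tau$ is a stopping time, a predictor can switch rules at $\tau$ and can recognize the end of the stem. Its expected number of mistakes on the stem is at most
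$$\frac{\ln\ln T}{\ln(1+1/\sigma)}+10\rho(A+1)\ln\ln T+O(1).\tag{7}$$

**Step 4: Make the rest deterministic.** Apply Lemma 4, with $a=\infty$, to the probabilities of the words in $\Sigma^N$. Group the words by stem and preserve all pattern probabilities. We obtain $Q''\sim Q'$ with the same law of stems, in which all but $D(N)$ stems have a unique continuation. Mistakes after the stem contribute at most
$$N\,D(N)\,O(L^{-A})=O(T^{2m+4}L^{-A})=O(1).$$

**Step 5: Reduce the number of states.** Keep the predictor fixed, and apply Carathéodory's theorem to the pattern indicators together with the number of mistakes. This gives an equivalent law $Q'''$, supported on at most $D(N)+2$ words, with the same expected number of mistakes. Then $\mathcal P(Q''')$ is an impostor with $O(ND(N))=O(T^{2m+4})$ states, and (7) bounds its expected number of mistakes.

The coefficient of $\ln\ln T$ in (7) tends to $1/\ln\theta$ as $\eta,\rho\to0$. Letting them decrease sufficiently slowly with $T$ proves the upper bound, and Theorem 1 matches it. □

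### A.5 Proof of Theorem 3

Let $z_t$ be the pair of memory state and observation. Before termination it takes $2k$ values. Given the hidden bits, and ignoring the independent stopping, $(z_t)$ is a Markov chain. Its initial law depends only on $x_1$, and its transition matrix into time $t$ is $M_{x_t}$, for two matrices $M_0,M_1$ determined by the agent.

For $s\le t$, consider the expectations
$$\mathbb E\big[\mathbf 1\{H\ge t,\ z_s=z,\ z_t=z'\}\,\Gamma(z_s)\cdots\Gamma(z_{t-1})\big].\tag{8}$$
With $\Gamma=I$, they determine the visit counts and the effective chain. With general $\Gamma$, they also determine every coefficient of the TD($\lambda$) equation
$$V(z)=\mathbb E_{\rm MC}\Big[\sum_{\ell\ge0}\lambda^\ell\,\Gamma(z^{(0)})\cdots\Gamma(z^{(\ell-1)})\Big(f(z^{(\ell)})+(1-\lambda)\Gamma(z^{(\ell)})V(z^{(\ell+1)})\Big)\,\Big|\,z\Big],$$
where $V=0$ beyond the terminal observation. Terminal terms are included, because the law of the terminal transition depends only on $z_H$. It therefore suffices to give (8) the same value as under fair coins.

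Let $C_x$ be the $2kd\times2kd$ matrix with blocks $M_x(z,z')\Gamma(z)$. Given the bits, each entry of (8) is a linear combination of functions
$$\phi(x_1)\,(M_{x_2}\cdots M_{x_s})_{ij}\,(C_{x_{s+1}}\cdots C_{x_t})_{i'j'}.\tag{9}$$
Let $\mathcal W_r$ be the span of all functions (9) on $\{0,1\}^r$ with $s\le t\le r$. Here we allow all $\phi$ and all real matrices of these sizes.

The four matrices have at most $16k^2d^2$ entries. For fixed $\phi$, $s$, $t$ and indices, (9) is a polynomial of degree at most $r$ in those entries, whose coefficients are fixed functions of the bits. Counting the coefficients gives
$$\dim\mathcal W_r\le2r^2(2k)^2(2kd)^2(r+1)^{16k^2d^2}\le(r+1)^{23k^2d^2}.$$
For $r\ge2$, averaging over the last bit maps $\mathcal W_r$ into $\mathcal W_{r-1}$. Lemma 6 thus applies with $Q=U$, $N=T^2$, $\mathcal V=\mathcal W_N$ and $A=25k^2d^2$. Carathéodory's theorem reduces the support to $T^{O(k^2d^2)}$ words while preserving these expectations and the expected number of mistakes.

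Use the resulting law for the first $N$ bits, and fair coins afterwards. Then (8) has its fair-coin value for all $s$ and $t$; for $t>N$, first average over the bits after $N$. With fair coins, $(z_t)$ is a homogeneous Markov chain, all TD($\lambda$) values coincide, and each round is lost with probability $\frac12$. This proves (i).

For (ii), the agent recovers each bit from its guess and the outcome, and follows the predictor. It stores its last guess and the current prefix, which takes polynomially many values. The fixed first guess and the tail cost $O(1)$.

For the converse, consider the agent that always guesses $0$. Its observations are the hidden bits up to relabeling, and by (i) they form a $(2,T)$-impostor. Every deterministic agent is a predictor of these bits, and every randomized agent is a mixture of deterministic ones. Theorem 1 applies. □

### A.6 Proof of Corollary 1

Take the impostor of Theorem 2 and force termination after $T^2$ symbols. The bound on mistakes with memory still holds. Couple the two episodes so that they agree unless the original length $H$ exceeds $T^2$.

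Suppose $|f|\le1$. The counts $n(x)$ and $n(xy)$, and the expected sum of $F_{f,\gamma}$ over all visits to $x$, each change by at most
$$\Delta=2\,\mathbb E\big[(H+1)^2;\,H>T^2\big]=O(T^4e^{-T}).$$
The bound on the counts proves the claim about predictors that use the current observation.

Originally, $n(x)\ge(T-1)/m$ and all values are $O(T)$. So the MC values change by $O(\Delta)$, and the entries of the effective chain change by $O(\Delta/T)$. Both effective chains then terminate with probability at least $1/(2T)$ per step. Their discounted resolvents therefore have maximum-norm operator norm $O(T)$, uniformly in $\gamma$. By the resolvent identity, the TD values change by $O(T^2\cdot\Delta/T)$.

The original MC and TD values were equal, so $\Lambda_{f,\gamma}=O(T\Delta)=O(T^5e^{-T})$. □
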